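# Representation-Aware Prediction Regions for Future Populations: Coverage and Optimal Size for Every Gaussian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-aware distributionally robust estimation (READ) reshapes a confidence region so that it covers the parameters of future populations more often. Its theory does not give nominal future coverage, and it leaves open how small a region with such coverage can be. We address both questions in a Gaussian random-coefficient model with unknown mean, arbitrary unknown heterogeneity covariance, and a common covariance for the source estimation errors. We intersect the READ penalty balls over all alignment levels, using the same sources to learn the representation and to calibrate the radii. The resulting convex region has finite-sample coverage at least $1-\alpha$ with two or more sources, in any dimension. For every covariance spectrum, it attains the smallest possible size simultaneously in diameter, in volume, and in the largest projected volume of each intermediate dimension. This holds up to a factor in radius that depends only on $\alpha$ and a probability tolerance. The comparison is with all valid regions, convex or not, over unknown locations and orientations. It applies when the error covariance is unknown, or is known, isotropic and dominated by the heterogeneity. When the dimension sufficiently exceeds the number of sources and the spectrum has a growing effective dimension, the volume radius is optimal with constant one.

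## 1 Introduction

Regression coefficients vary between hospitals, laboratories and experimental batches. A model deployed on a new population should therefore come with a region that contains the coefficient of that population. The classical answer is Hotelling's prediction ellipsoid, which requires more source populations than covariates. Transfer learning usually faces the opposite situation.

Wang, Si and Liu (2025) approach this problem through Wasserstein distributionally robust optimization (DRO). Their method, READ, builds a low-dimensional representation into the transport cost. Under a Gaussian random-coefficient model, they prove that aligning the confidence region with a stable representation increases its coverage of future parameters.

However, their radius is calibrated to the sampling error of one population. At every finite alignment level, their limiting future coverage is below $1-\alpha$, and it tends to zero as the shift grows. Their theory also needs a representation that is known or accurately estimated, and they note that better coverage may be paid for by a larger region.

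This leads to the question studied here. *If the representation and the amount of heterogeneity must both be learned from the sources, what is the smallest region that covers a future parameter with probability $1-\alpha$?* We determine its size for every covariance spectrum, and we show that the READ penalty attains it.

### 1.1 Related Works

**Wasserstein Inference and Transfer.** Wasserstein profile inference (Blanchet, Kang and Murthy, 2019; Blanchet, Murthy and Si, 2022) concerns the parameter of the sampled population. Meng and Li (2026) study honest intervals for a current target under bounds on the source biases. Our starting point is the future-coverage problem and the penalty of Wang, Si and Liu (2025).

**Prediction Regions.** Gaussian prediction ellipsoids are classical (Chew, 1966). Scalar prediction intervals are standard in meta-analysis (Higgins, Thompson and Spiegelhalter, 2009; Noma and Schwarzer, 2026). Conformal prediction (Vovk, Gammerman and Shafer, 2005) is distribution-free, but its nonrandomized form needs 19 sources for a bounded 95% region. Shi, Imai and Zhang (2026) combine it with low-rank meta-analysis. Volume guarantees are known in fixed dimension (Lei, Robins and Wasserman, 2013), and relative to the best ball when the sample size is polynomial in the dimension (Gao et al., 2025).

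**Invariance and Regularized Covariances.** Rotation invariance calibrates any one prespecified score (Langsrud, 2005; Dobriban and Yu, 2023). We combine this principle with the monotonicity of ordered smoothers (Kneip, 1994) to calibrate a whole path of scores. Ridge-regularized Hotelling tests (Chen et al., 2011) and nonlinear shrinkage (Ledoit and Wolf, 2012) are analyzed in proportional asymptotics with bounded spectra. We know of no earlier prediction region that is optimal for every spectrum, dimension and sample size.

**Randomized Subspace Approximation.** The distance of a Gaussian vector from the span of independent copies is the error of the randomized range finder (Halko, Martinsson and Tropp, 2011). Dereziński et al. (2020) describe it by a fixed-point equation under a stable-rank condition. Our benchmark uses the same equation at half-integers, where we show that it gives the correct order without any condition on the spectrum.

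### 1.2 Our Contributions

All results concern the Gaussian model (RC) below.

**Nominal Future Coverage.** Theorem 3.1 gives finite-sample coverage simultaneously over all alignment levels, without splitting the sources.

**Optimal Size for Every Spectrum.** Theorems 4.1 and 4.2 give matching bounds for $d$ measures of size at once. The constants do not depend on the dimension, the number of sources or the spectrum. No rank or eigengap assumption is made. The lower bound requires the error covariance to be unknown, or isotropic and dominated by the heterogeneity.

**Sharp Constant.** Theorem 4.3 shows that, under two growth conditions, the volume radius cannot be improved asymptotically, even by a method that knows the spectrum.

Section 2 defines the model and the benchmark. Section 3 constructs the region, Section 4 establishes its optimality, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

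## 2 Future Populations and the Size of a Region

We write $\|\cdot\|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto a subspace $E$, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. The level $\alpha\in(0,1)$ is fixed.

### 2.1 Random-Coefficient Model

There are $m+1\ge2$ sources and one future population $e$. We observe estimates $\hat\beta_0,\dots,\hat\beta_m\in\mathbb R^d$ satisfying

$$
\hat\beta_j=\beta_j+\xi_j,\qquad \beta_0,\dots,\beta_m,\beta_e\sim N(\mu,D),\qquad \xi_j\sim N(0,V), \tag{RC}
$$

where all the $\beta$'s and $\xi$'s are independent. Both covariances may be singular, and we assume $\Sigma:=D+V\ne0$. The coefficient model of Wang, Si and Liu is the case where $D$ has two eigenvalues with known eigenspaces.

A region $C$ is a jointly Borel set-valued function of the estimates. It is *valid* over a set of parameters if $\mathbb P(\beta_e\in C)\ge1-\alpha$ throughout that set.

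### 2.2 Size and a Spectral Benchmark

For $1\le k\le d$, define

$$
\operatorname{rad}_k(C)=\sup_{\dim E=k}\left(\frac{\operatorname{vol}_k(P_EC)}{\omega_k}\right)^{1/k}.
$$

This is the largest joint uncertainty that $C$ assigns to $k$ orthonormal coordinates. For a convex set, $\operatorname{rad}_1$ is half the diameter. The quantity $\operatorname{rad}_d$ is the volume radius. For an ellipsoid, $\operatorname{rad}_k$ is the geometric mean of the $k$ longest semi-axes.

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Sigma$, and put

$$
f(t)=\sum_i\frac{\gamma_i}{\gamma_i+t},\qquad v(t)=-tf'(t)=\sum_i\frac{\gamma_it}{(\gamma_i+t)^2}.
$$

For $j\le\operatorname{rank}\Sigma$, let $t_j$ solve $f(t_j)=j-\frac12$. For larger $j$, put $t_j=0$. Define

$$
r_j^2=\left(j-\tfrac12\right)t_j,\qquad R_k=\Big(\prod_{j=1}^k r_{\min(j,m)}\Big)^{1/k}.
$$

The $r_j$ are nonincreasing, because $tf(t)$ increases with $t$. Thus $R_k$ is the value of $\operatorname{rad}_k$ for an ellipsoid with semi-axes $r_1,\dots,r_m,r_m,\dots,r_m$. One has $\frac12\operatorname{tr}\Sigma\le r_1^2\le\operatorname{tr}\Sigma$. For $\Sigma=I_d$, one has $r_j^2=d-j+\frac12$.

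## 3 Prediction Regions along the Alignment Path

Let $\bar\beta$ be the mean of the source estimates. As the representation $\Theta=[\theta_1,\dots,\theta_m]$, take the Helmert contrasts

$$
\theta_j=\sqrt{\frac{j}{j+1}}\Big(\hat\beta_j-\frac1j\sum_{i<j}\hat\beta_i\Big).
$$

They are independent $N(0,\Sigma)$ vectors, independent of $\bar\beta$. Here $\Theta$ spans the observed variation among the sources. The READ penalty with $p=2$ and $\Lambda=\lambda I_m$ is

$$
\varphi_\lambda^2(u)=\min_\kappa\left\{\|u-\Theta\kappa\|^2+\lambda^{-1}\|\kappa\|^2\right\}=u^\top(I_d+\lambda\Theta\Theta^\top)^{-1}u .
$$

Its effective dimension is

$$
\operatorname{df}(\lambda)=\operatorname{tr}\{\lambda\Theta^\top\Theta(I_m+\lambda\Theta^\top\Theta)^{-1}\}\in[0,m).
$$

The region is built in three steps. The first two depend only on $m$ and $\alpha$.

1. For $1\le k\le m$, let $k'=\min(k,m+1-k)$. Let $b_k$ be the upper $\alpha/\{2k'(k'+1)\}$ quantile of $\operatorname{Beta}\big(\frac k2,\frac{m+1-k}2\big)$.
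2. Let $g:[0,m]\to[0,1]$ be the least concave majorant of the points $(0,0)$, $(m,1)$ and $(k-b_k,b_k)$, $1\le k\le m$. Put $G=g/(1-g)$.
3. With $\varsigma=\sqrt{(m+2)/(m+1)}$, return

$$
\hat C=\bar\beta+\varsigma\,\mathcal K,\qquad 
\mathcal K=\bigcap_{0<\lambda<\infty}\left\{u:\lambda\varphi_\lambda^2(u)\le G(\operatorname{df}(\lambda))\right\}.
$$

The function $g$ is nondecreasing and is less than one on $[0,m)$. The region is convex and does not depend on the ordering of the sources.

**Theorem 3.1.** *Under* (RC), *for all $m\ge1$, $d\ge1$, $\mu$, $D$ and $V$,*

$$
\mathbb P(\beta_e\in\hat C)\ge1-\alpha .
$$

**Remark 3.1.** Since the guarantee is simultaneous in $\lambda$, it survives any data-driven choice of alignment. On the coverage event, Cauchy–Schwarz gives, for every covariate vector $x$ and every $\lambda$,

$$
|x^\top(\beta_e-\bar\beta)|^2\le \varsigma^2\,\frac{G(\operatorname{df}(\lambda))}{\lambda}\left(\|x\|^2+\lambda\|\Theta^\top x\|^2\right).
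$$

The last factor is the READ transport cost.

## 4 Optimality Theory

### 4.1 Matching Bounds for Every Spectrum

**Theorem 4.1.** *For each $\delta\in(0,1)$ there is a constant $C_0=C_0(\alpha,\delta)$ such that, under* (RC), *for all $m,d,\mu,D,V$,*

$$
\mathbb P\left\{\operatorname{rad}_k(\hat C)\le C_0R_k\ \text{ for all }1\le k\le d\right\}\ge1-\delta .
$$

A competitor could happen to guess the mean or the eigenvectors. The lower bound therefore fixes the eigenvalues and varies only the location and the orientation. The competitor may be designed for these particular eigenvalues.

**Theorem 4.2.** *For each $\delta\in(0,1)$ there is $c_0=c_0(\delta)>0$ with the following property. In* (RC), *let $V=\nu I_d$ with $\nu\ge0$, and suppose $D\succeq\vartheta\Sigma$ for some $\vartheta\in(0,1]$. Let $C$ be any region that is valid for this $V$ and for all means and heterogeneity covariances. Then there are $\mu$ and an orthogonal matrix $O$ such that, under $(\mu,ODO^\top,V)$,*

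$$
\mathbb P\left\{\operatorname{rad}_k(C)\ge c_0\sqrt\vartheta\,R_k\ \text{ for all }1\le k\le d\right\}\ge1-\alpha-\delta .
$$

If $C$ is equivariant under rigid motions, this holds at every $\mu$ and $O$. If $C$ must be valid for unknown $V$, it holds with $\vartheta=1$ for every $\Sigma$, with $O$ rotating both covariances. Indeed, the estimates have the same law under $(D,V)$ and under $(\Sigma,0)$.

**Remark 4.1 (The price of learning the representation).** When $V=0$, Lemma B.6 shows that even an oracle who knows $\mu$ and $\Sigma$ needs $\operatorname{rad}_k$ of order $(r_1\cdots r_k)^{1/k}$. So, up to constants, not knowing them costs nothing for $k\le m$. For larger $k$, its cost is to replace $r_{m+1},r_{m+2},\dots$ by $r_m$.

**Remark 4.2 (The number of sources).** Let $\Sigma$ have $q$ eigenvalues equal to $a$ and $d-q$ equal to $b<a$. The definition gives

$$
r_m^2\ge a\left(q-m+\tfrac12\right)\quad(m\le q),\qquad 
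r_m^2\le b\left(d-m+\tfrac12\right)\frac{m-\frac12}{m-q-\frac12}\quad(q<m\le d).
$$

The short axes of the benchmark stay bounded as $a\to\infty$ exactly when there are at least $q+2$ sources. The region $\hat C$ achieves this without knowing $q$.

**Remark 4.3 (Hotelling's ellipsoid).** Hotelling's ellipsoid does not exist for $m<d$. For $m=d$ and $\Sigma\succ0$, its volume radius has order $d(\det\Sigma)^{1/(2d)}$. By Lemma B.2, $R_d$ has order $\sqrt d\,(\det\Sigma)^{1/(2d)}$, which is smaller by a factor $\sqrt d$.

### 4.2 The Sharp Constant

**Theorem 4.3.** *Consider a sequence of models* (RC) *with $\operatorname{rank}\Sigma\ge m$,*

$$
v(t_m)\to\infty,\qquad m\log(d\,r_1/r_m)=o(d).
$$

1. *The proposed region satisfies $\operatorname{rad}_d(\hat C)\le(1+o_p(1))\,r_m$.*
2. *Let $V=0$, and let $C$ be valid for all means and all rotations of $\Sigma$. For every $\epsilon\in(0,1)$, there is a sequence of means and rotations under which*

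$$
\mathbb P\{\operatorname{rad}_d(C)\ge(1-\epsilon)r_m\}\ge1-\alpha-o(1).
$$

For example, the conditions hold for $\gamma_i=i^{-a}$ with any fixed $a\ge0$, when $m\to\infty$ and $m\log d=o(d)$.

## 5 Discussion

In the Gaussian random-coefficient model, the READ penalty is rich enough for optimal prediction of future parameters. Calibrating its whole alignment path gives nominal coverage and, under the conditions of Theorem 4.2, the optimal order of every $\operatorname{rad}_k$.

Several limitations remain. Coverage is averaged over the sources and the future population, and it uses Gaussianity. Known unequal error covariances can be equalized by adding independent noise, which preserves coverage, but we claim no optimality in that case. The lower bound also weakens when a known error covariance greatly exceeds $D$, where deconvolution may give smaller regions. Finally, the constants in Theorems 4.1 and 4.2 have not been optimized.

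---

# SUPPLEMENTARY MATERIAL

## A Proofs of Statements

The lemmas used here are proved in Section B, which does not rely on this section. Write $S=\Theta\Theta^\top$, $W=\Theta^\top\Theta$ and $\varepsilon=1/\lambda$, so that $\lambda\varphi_\lambda^2(x)=x^\top(S+\varepsilon I)^{-1}x$. Let $P_\perp$ project onto $\operatorname{col}(\Theta)^\perp$, and let $\Sigma|_E$ denote the compression of $\Sigma$ to $E$. Generic positive constants $c,K$ depend at most on $\alpha$ and $\delta$, and in Section A.3 only on $\delta$. Projections of Borel sets are analytic, so the volumes and events below are measurable after completion.

We use three standard facts.

- $\omega_k^{1/k}$ lies between two constant multiples of $k^{-1/2}$.
- Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).
- For independent standard normals $Z_i$, weights $c_i\ge0$ summing to one, and $0<a<\frac12$, Jensen's inequality gives

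$$
\mathbb E\Big(\sum_ic_iZ_i^2\Big)^{-a}\le\mathbb E|Z_1|^{-2a}<\infty. \tag{A1}
$$

### A.1 Proof of Theorem 3.1

The vector $(\beta_e-\bar\beta)/\varsigma$ is centered Gaussian, independent of $\Theta$, with covariance at most $\Sigma$. Since $\mathcal K$ is symmetric and convex, it suffices to cover an independent $x\sim N(0,\Sigma)$.

Put $n=m+1$, and let $\tilde W$ be the Gram matrix of $[x,\Theta]$. Its law is invariant under orthogonal conjugation. Breaking ties at random, we may choose its eigenvectors, ordered by decreasing eigenvalue $\tilde w_i$, so that their first coordinates form a uniform unit vector $u\in\mathbb R^n$. Then

$$
F_k=\sum_{i\le k}u_i^2\sim\operatorname{Beta}\Big(\frac k2,\frac{n-k}2\Big).
$$

Each value of $k'$ occurs at most twice. Hence the event $\{F_k\le b_k\text{ for all }k\le m\}$ has probability at least $1-\alpha$. On this event, monotonicity of $g$ gives

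$$
F_k\le g(k-F_k),\qquad 0\le k\le n, \tag{A2}
$$

where $F_0=0$ and $F_n=1$.

Fix any $\varepsilon>0$. Put $Q=x^\top(S+\varepsilon I)^{-1}x$, $h=Q/(1+Q)$ and $p_i=\tilde w_i/(\tilde w_i+\varepsilon)$. The Sherman–Morrison formula gives

$$
h=\{\tilde W(\tilde W+\varepsilon I)^{-1}\}_{11}=\sum_ip_iu_i^2,\qquad 
\sum_ip_i-\operatorname{df}(1/\varepsilon)=\frac{\varepsilon x^\top(S+\varepsilon I)^{-2}x}{1+Q}\le h.
$$

Set $p_0=1$ and $p_{n+1}=0$. Summation by parts yields the convex combination

$$
\Big(\sum_{i=1}^np_i-h,\;h\Big)=\sum_{k=0}^n(p_k-p_{k+1})\,(k-F_k,\;F_k).
$$

By (A2) and concavity, $h\le g(\sum_{i=1}^np_i-h)\le g(\operatorname{df}(1/\varepsilon))$. This says $Q\le G(\operatorname{df}(1/\varepsilon))$. The event does not depend on $\varepsilon$, so $x\in\mathcal K$. ∎

### A.2 Proof of Theorem 4.1

Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $S$. Almost surely $\operatorname{rank}S=\min(m,\operatorname{rank}\Sigma)$. For $0<s<\operatorname{rank}S$, let $\varepsilon(s)$ solve $\sum_iw_i/(w_i+\varepsilon)=s$. By Lemma B.1, every $x\in\mathcal K$ satisfies

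$$
x^\top(S+\varepsilon(s)I)^{-1}x\le \frac{Ms}{m-s}. \tag{A3}
$$

If $\operatorname{rank}\Sigma<m$, letting $\varepsilon\to0$ gives $\mathcal K\subset\operatorname{col}(\Theta)$. This settles every $k$ with $R_k=0$.

*Step 1: an enclosing ellipsoid.* Let $k\le\min(m,\operatorname{rank}\Sigma)$. For $s<k$, the right side of (A3) is at most $Mk^2/\{m(k-s)\}$. Multiply by $k-s$ and integrate. In the eigenbasis of $S$,

$$
\sum_ix_i^2\int_0^k\frac{k-s}{w_i+\varepsilon(s)}\,ds\le\frac{Mk^3}{m}.
$$

This is an ellipsoid with semi-axes $A_1\ge A_2\ge\cdots$. Since $\varepsilon(\cdot)$ decreases, restricting the integral to $(s,k)$ gives

$$
A_i^2\le\frac{2Mk}{m}\Big(\frac{k}{k-s}\Big)^2\big(w_i+\varepsilon(s)\big)\qquad\text{for every }0<s<k. \tag{A4}
$$

*Step 2: the product of its axes.* By Fubini's theorem,

$$
\int_0^k\log_+\frac{w_{\lceil s\rceil}}{\varepsilon(s)}\,ds
=\int_0^\infty\Big(\#\{i\le k:w_i>y\}-\sum_i\frac{w_i}{w_i+y}\Big)_+\frac{dy}y
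\le\sum_{i\le k}\int_0^{w_i}\frac{dy}{w_i+y}=k\log2 .
$$

Take logarithms in (A4), integrate over $s\in(i-1,i)$, and sum over $i\le k$. Since $\int_0^k\log\{k/(k-s)\}\,ds=k$, we obtain

$$
\sum_{i\le k}\log A_i^2\le k\log\frac{Kk}{m}+\int_0^k\log\varepsilon(s)\,ds. \tag{A5}
$$

By Lemma B.2(a) applied to $S$, the last integral is at most $k\log(mt)+\log\det\{I+S/(mt)\}$ for every $t>0$. In the eigenbasis of $\Sigma$, the diagonal entries of $S$ are independent. Hadamard's inequality therefore gives

$$
\mathbb E\det\{I+S/(mt)\}\le\prod_i(1+\gamma_i/t).
$$

Choose a deterministic $t$ that attains the infimum $I_k$ of Lemma B.2(a) to within one. Apply Markov's inequality with failure probability $\delta2^{-k-1}$. With probability at least $1-\delta/2$, simultaneously for the $k$ under consideration,

$$
\prod_{i\le k}A_i^2\le K^kk^ke^{I_k}\le K^k\prod_{j\le k}r_j^2. \tag{A6}
$$

The second inequality uses Lemma B.2(b). This proves the bound for $k\le m$.

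*Step 3: $k>m$.* We may assume that $W$ is invertible. Put $\hat\rho^2=m/\operatorname{tr}W^{-1}$. Multiplying (A3) by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|P_\perp x\|^2\le M\hat\rho^2$.

Take the axes of Step 1 for the index $m$, and put $B_i^2=\max(A_i^2,M\hat\rho^2)$ for $i\le m$. Since $m-s\le\varepsilon(s)\operatorname{tr}W^{-1}$, the right side of (A4) is at least $M\hat\rho^2$. So (A4)–(A6) hold for the $B_i$ too.

The set $\mathcal K$ lies in an ellipsoid whose ordered semi-axes are $\sqrt2B_1,\dots,\sqrt2B_m$, followed by $d-m$ copies of $\sqrt{2M}\hat\rho$. Lemma B.3 gives $\mathbb E\hat\rho^2\le4mt_m\le8r_m^2$. Thus $\hat\rho\le Kr_m$ with probability at least $1-\delta/2$, which completes the proof. ∎

### A.3 Proof of Theorem 4.2

Put $\delta_0=\delta/8$.

*Step 1: removing a spectral gap.* If $d>m$ and $\operatorname{rank}\Sigma\ge m$, replace $\Sigma$ by the matrix $\Sigma'$ of Lemma B.5 with $\eta=\delta_0^2$, and replace $D$ by $D+\Sigma'-\Sigma$. This preserves $D\succeq\vartheta\Sigma$, does not decrease any $r_j$, and gives

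$$
t_{m+1}\ge c\,t_m. \tag{A7}
$$

We omit the primes until Step 6. In the other cases we change nothing. Then only $k\le\min(m,\operatorname{rank}\Sigma)$ needs a proof, and Steps 3–5 are unnecessary.

*Step 2: random location and orientation.* Draw $O$ from Haar measure and $\mu\sim N(0,L^2I)$ independently. Put

$$
x=(\beta_e-\bar\beta)/\sqrt\vartheta,\qquad C^\circ=(C-\bar\beta)/\sqrt\vartheta .
$$

Given $O$, the vector $x$ is centered Gaussian, independent of $\Theta$, with covariance at least $\Sigma_O:=O\Sigma O^\top$. The set $C^\circ$ is a function of $(\Theta,\bar\beta)$.

As $L\to\infty$, the total variation distance between $(O,\Theta,x,\bar\beta)$ and $(O,\Theta,x,\mu)$ tends to zero. Choose $L$ so that it is at most $\delta_0$ for both the original and the modified spectrum. Replace $\bar\beta$ by $\mu$ in $C^\circ$, so that $\mu$ is only an independent randomization.

Let $\pi=\mathbb P(x\in C^\circ\mid\Theta,\mu)$. Validity gives $\mathbb E\pi\ge1-\alpha-\delta_0$, and hence

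$$
\mathbb P(\pi\ge\delta_0)\ge1-\alpha-2\delta_0 .
$$

If $\pi\ge\delta_0$, some translate of $C^\circ$ has $N(0,\Sigma_O)$-measure at least $\delta_0$ for some $O$. Lemma B.6 then gives $\operatorname{rad}_k(C^\circ)\ge cR_k$ for $k\le m$. With (A7), it also gives this for $k=m+1$.

*Step 3: a typical event.* By Anderson's inequality, Lemma B.4(a) with $n=m+1$, and (A7), there is $\rho=cr_m\le r_m$ such that $\|P_\perp x\|\ge\rho$ with probability at least $1-\delta_0^2/4$.

Let $\Theta_l$ consist of the first $l$ columns of $\Theta$, let $E_l$ be their span, and put

$$
\Delta_l=\det(\Sigma_O|_{E_l})=\frac{\det(\Theta_l^\top\Sigma_O\Theta_l)}{\det(\Theta_l^\top\Theta_l)},\qquad\Delta_0=1.
$$

By Cauchy–Binet, the numerator is at least $\prod_{i\le l}\gamma_i^2$ times the squared determinant of an $l\times l$ standard Gaussian matrix. That squared determinant is a product of independent $\chi_1^2,\dots,\chi_l^2$ variables. The denominator has mean $l!\,e_l(\gamma)$, where $e_l$ is the elementary symmetric polynomial. By (A1), Markov's inequality and a geometric union bound, with probability at least $1-\delta_0^2/4$,

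$$
\Delta_l\ge c^l\prod_{i\le l}\gamma_i^2\Big/e_l(\gamma)\qquad\text{for all }l\le m. \tag{A8}
$$

We will use the bound

$$
e_l(\gamma)\le\min\left\{\tbinom dl,\,e^{2f(\gamma_l)}\right\}\prod_{i\le l}\gamma_i. \tag{A9}
$$

Its second part follows from $e_l(\gamma)\le t^l\prod_i(1+\gamma_i/t)$ and (B1), with $t=\gamma_l$.

Let $U$ be Haar distributed on the orthogonal maps that fix $\operatorname{col}(\Theta)$ pointwise. Since $O$ is Haar and $V$ is isotropic, $(\Theta,Ux)$ has the same law as $(\Theta,x)$. Thus $\pi=\mathbb P(Ux\in C^\circ\mid\Theta,\mu)$.

Outside a set of $\Theta$ of probability $\delta_0$, the conditional probability that either event above fails is at most $\delta_0/2$. Therefore, for $(\Theta,\mu)$ in a set of probability at least $1-\alpha-3\delta_0$, we have $\pi\ge\delta_0$, and there is an $O$ satisfying (A8) and

$$
\mathbb P\big(Ux\in C^\circ,\ \|P_\perp x\|\ge\rho\ \big|\ O,\Theta,\mu\big)\ge p:=\delta_0/2 .
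$$

Fix such $(O,\Theta,\mu)$. Call a point $x$ *good* if $\|P_\perp x\|\ge\rho$ and $\mathbb P_U(Ux\in C^\circ)\ge p/2$. The random vector $x$ is good with probability at least $p/2$.

*Step 4: projected volumes.* Let $k\ge m+2$ and $l_0=\#\{i\le m:\gamma_i>t_m\}$. Take $l=l_0$ if $d\ge2k$, and $l=m$ otherwise. Put $j=k-l$.

Suppose first that $k<d$, so that $j<d-m$. Let $\mathcal A\subset E_l$ be the projection of the good points. The density of $P_{E_l}x$ is at most $\Delta_l^{-1/2}$, so $\operatorname{vol}_l(\mathcal A)\ge(p/2)\Delta_l^{1/2}$.

Fix a $j$-dimensional subspace $E'\subset\operatorname{col}(\Theta)^\perp$. The $U$-orbit of a good point is a sphere of radius at least $\rho$, and all its points are good. Hence, for $a\in\mathcal A$ and $y\in E'$ with $\|y\|\le\rho$, some good point projects to $a+y$. It follows that $a+y\in P_{E_l\oplus E'}(U^{-1}C^\circ)$ with probability at least $p/2$. Fubini's theorem gives

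$$
\omega_k\operatorname{rad}_k(C^\circ)^k\ge(p/2)^2\,\Delta_l^{1/2}\,\omega_j\rho^j. \tag{A10}
$$

Now let $k=d$, so that $l=m$ and $j=d-m\ge2$. Conditioning on $a=P_{E_m}x$ subtracts a matrix of rank at most $m$ from the covariance of $x$. The conditional covariance therefore has an eigenvalue at least $\gamma_{m+1}$. For a Borel set $J\subset\mathbb R$, the set $\{y:y^2\in J\}$ has length at most $2|J|^{1/2}$. Conditioning also on the other principal coordinates gives

$$
\mathbb P(\|P_\perp x\|^2\in J\mid a)\le(|J|/\gamma_{m+1})^{1/2}.
$$

The set of $a$ for which $\mathbb P(x\text{ is good}\mid a)\ge p/4$ has probability at least $p/4$, hence volume at least $(p/4)\Delta_m^{1/2}$. For such $a$, the squared radii of the good spheres form a subset of $[\rho^2,\infty)$ of length at least $(p/4)^2\gamma_{m+1}$. The set $C^\circ$ contains at least a fraction $p/2$ of each of these spheres. Polar integration gives

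$$
\operatorname{vol}_d(C^\circ)\ge(p/4)^4\,\Delta_m^{1/2}\,\omega_j\rho^{j-2}\gamma_{m+1}. \tag{A11}
$$

From $m+\frac12=f(t_{m+1})\le m+d\gamma_{m+1}/t_{m+1}$ and (A7), we have $\gamma_{m+1}\ge cr_m^2/d^2$. So (A10) also holds for $k=d$, up to a factor $c^d$.

*Step 5: comparison with $R_k$.* If $d\ge2k$ and $l\ge1$, then $f(\gamma_l)\le m$. If $d<2k$, then $\binom dl\le4^k$. In either case, (A8) and (A9) give $\Delta_l\ge c^k\prod_{i\le l}\gamma_i$. Step 4 now yields

$$
\operatorname{rad}_k(C^\circ)^{2k}\ge c^k\,r_m^{2(k-l)}\prod_{i\le l}k\gamma_i .
$$

On the other hand, Lemma B.2(c) gives

$$
R_k^{2k}\le K^k\,r_m^{2(k-m)}\prod_{i\le m}m\max(\gamma_i,t_m).
$$

For $i\le l_0$, the factor in the last product is at most $k\gamma_i$. For $i>l_0$, it equals $mt_m\le2r_m^2$. This proves $\operatorname{rad}_k(C^\circ)\ge cR_k$ when $l=l_0$.

When $d<2k$, the inequality $m-\frac12\le i-1+d\gamma_i/t_m$ gives

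$$
k\gamma_i\ge mt_m\,\frac{m-i+\frac12}{2m}.
$$

The product of these fractions over $l_0<i\le m$ is at least $m!/(4m)^m\ge(4e)^{-m}$. So the same conclusion holds when $l=m$.

*Step 6: the original model.* The event $\{\operatorname{rad}_k(C^\circ)\ge cR_k\text{ for all }k\}$ depends only on $(\Theta,\mu)$. When $d>m$, Haar averaging makes $\Theta$ equal in law to $QW^{1/2}$, with $Q$ an independent uniform orthonormal frame. By Lemma B.5, undoing Step 1 therefore costs at most $4\delta_0$ in probability. Restoring $\bar\beta$ costs $\delta_0$. The probability averaged over $(\mu,O)$ is at least $1-\alpha-8\delta_0$, so some $(\mu,O)$ attains this bound. ∎

### A.4 Proof of Theorem 4.3

Write $v=v(t_m)$. Since $v\le m$, we have $m\to\infty$ and $\varsigma\to1$.

*Part 1.* Take $\varepsilon=\sqrt v\,t_m$ and $Y=\varepsilon\operatorname{tr}(W+\varepsilon I)^{-1}=m-\operatorname{df}(1/\varepsilon)$. Lemma B.4(b) gives $Y/\sqrt v\to1$ in probability, so both $Y$ and $m-Y$ diverge. By Lemma B.1, uniformly over $x\in\mathcal K$,

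$$
\|P_\perp x\|^2\le\varepsilon\,G(m-Y)\le(1+o_p(1))\frac{m\varepsilon}{Y}=(1+o_p(1))\,r_m^2 .
$$

Letting $\varepsilon\to\infty$ in (A3) gives $\|x\|^2\le M\operatorname{tr}W/m=O_p(r_1^2)$. Hence

$$
\operatorname{vol}_d(\mathcal K)\le\omega_m\omega_{d-m}\{O_p(r_1)\}^m\{(1+o_p(1))r_m\}^{d-m}.
$$

Since $\log(\omega_m\omega_{d-m}/\omega_d)=O(m\log d)$, taking $d$-th roots proves Part 1.

*Part 2.* We have $\operatorname{rank}\Sigma\ge f(t_m)+v>m+1$ eventually. Also $|tv'(t)|\le v(t)$, so $v$ is 1-Lipschitz as a function of $f$. Therefore $v(t_{m+1})\to\infty$ and $\log(t_m/t_{m+1})\le1/(v-1)\to0$.

Thus (A7) already holds, and Section A.3 applies without Step 1. Only rotations of $\Sigma$ are then used. By Lemma B.4(b) with $n=m+1$, we may eventually take $\rho=(1-\epsilon/2)r_m$. Combining (A8), the first part of (A9), (A11) and $\gamma_{m+1}\ge cr_m^2/d^2$ gives

$$
\operatorname{vol}_d(C^\circ)\ge\omega_d\,\rho^d\exp\{-O(m\log d)\}
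$$

with probability at least $1-\alpha-\delta$. Since $m\log d=o(d)$ and $\delta$ is arbitrary, Part 2 follows. ∎

## B Auxiliary Results

### B.1 The Calibration Curve

**Lemma B.1.** *There is $M=M(\alpha)$ such that $G(s)\le Ms/(m-s)$ on $[0,m)$. For every $\eta>0$, there is $s_0=s_0(\alpha,\eta)$ such that $G(s)\le(1+\eta)(s+s_0)/(m-s-s_0)$ whenever $s<m-s_0$.*

*Proof.* Put $n=m+1$ and write $b_k/(1-b_k)=q_kk/(n-k)$, so that $q_k$ is a quantile of the $F_{k,n-k}$ distribution. Chernoff bounds for its numerator and denominator give $\mathbb P(F_{k,n-k}>y)\le2e^{-k'I(y)}$. Here $I(y)>0$ for $y>1$, and $I(y)\to\infty$ as $y\to\infty$. Hence $q_k\le\bar q$ for some $\bar q=\bar q(\alpha)\ge1$, and $q_k\le1+o(1)$ as $k'\to\infty$.

At the point $(s,h)=(k-b_k,b_k)$,

$$
\frac h{1-h}\cdot\frac{m-s}{s}\le\frac{q_kk}{k-b_k}.
$$

This is at most $\bar q(1+\bar q)$ for $k=1$, and at most $q_kk/(k-1)$ for $k\ge2$. For $M\ge1$, the curve $h/(1-h)=Ms/(m-s)$ is concave. So $M=\bar q(1+\bar q)$ proves the first claim.

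Choose $k_0$ so that the displayed ratio is at most $1+\eta$ for $k'\ge k_0$. If $k<k_0$, then $b_k\le\bar qk_0/m$. If $k>n-k_0$, then $k-b_k>m-k_0$. Put $s_0=\bar qk_0$ and $y(s)=\min\{1,(s+s_0)/m\}$. The concave function $(1+\eta)y/(1+\eta y)$ lies above all the points defining $g$, which proves the second claim. ∎

### B.2 Spectral Calculus

For $0<s<\operatorname{rank}\Sigma$, let $t(s)$ solve $f(t)=s$.

**Lemma B.2.** *For $k\le\operatorname{rank}\Sigma$, put $I_k=\int_0^k\log t(s)\,ds$. Then*

*(a) $I_k=\inf_{t>0}\{k\log t+\sum_i\log(1+\gamma_i/t)\}$;*

*(b) $|I_k-\sum_{j\le k}\log t_j|\le2k$;*

*(c) $\prod_{j\le k}r_j^2\le e^{4k}\prod_{i\le k}k\max(\gamma_i,t_k)$.*

*Proof.* (a) The function $s\log t(s)+\sum_i\log(1+\gamma_i/t(s))$ vanishes at $0+$ and has derivative $\log t(s)$. The objective in (a) is convex in $\log t$, with derivative $k-f(t)$. Its infimum is therefore approached along $t(s)$ as $s\uparrow k$.

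(b) The number $v(t(s))$ is the variance of a sum of independent Bernoulli variables with total mean $s$. It is thus at least $y(1-y)$, where $y$ is the fractional part of $s$. Since $|d\log t/ds|=1/v$, we get $|\log t(s)-\log t_j|\le|\log\{y/(1-y)\}|$ on $(j-1,j)$. The right side integrates to $2\log2$.

(c) Treating $\gamma_i>t$ and $\gamma_i\le t$ separately gives

$$
\sum_i\log(1+\gamma_i/t)\le\sum_{\gamma_i>t}\log(\gamma_i/t)+2f(t). \tag{B1}
$$

Take $t=\max(\gamma_k,t_k)$ in (a). Then $I_k\le\sum_{i\le k}\log\max(\gamma_i,t_k)+2k$. Now apply (b). ∎

### B.3 Distance from a Gaussian Span

In this subsection, $\theta_1,\dots,\theta_n$ are independent $N(0,\Sigma)$ vectors with $n\le\operatorname{rank}\Sigma$. Let $W$ be their Gram matrix and $v=v(t_n)$. For $L\ge1$, put

$$
\varepsilon=Lt_n,\qquad A=(W+\varepsilon I)^{-1},\qquad Y=\varepsilon\operatorname{tr}A .
$$

**Lemma B.3.** *We have*

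$$
\mathbb E\,\frac LY\le\frac{L+v}{\frac12+v(1-1/L)}.
$$

*In particular, taking $L=2$ gives $\mathbb E[1/\operatorname{tr}W^{-1}]\le4t_n$.*

*Proof.* Write $W=\sum_i\gamma_iz_iz_i^\top$ with independent $z_i\sim N(0,I_n)$. Put $\ell_i=\gamma_iz_i^\top Az_i$, so that $\sum_i\ell_i=n-Y$. Let $Y_i$ be the value of $Y$ when the $i$-th term is removed from $W$. By Sherman–Morrison and interlacing,

$$
Y_i-Y=\frac{\varepsilon\gamma_iz_i^\top A^2z_i}{1-\ell_i}\in[0,1].
$$

The vector field $z_i\mapsto\gamma_iAz_i/Y$ has divergence

$$
\frac{\gamma_i}{Y}\Big\{(1-\ell_i)\operatorname{tr}A-\gamma_iz_i^\top A^2z_i+\frac{2\varepsilon\gamma_i}{Y}z_i^\top A^3z_i\Big\}
\le\frac{\gamma_iY_i}{\varepsilon}\cdot\frac{1-\ell_i}{Y},
$$

where we used $\varepsilon A\preceq YI$. All terms have polynomial growth, because $1/Y\le1+\operatorname{tr}W/\varepsilon$.

Let $\mathbb E_i$ integrate over $z_i$ alone. By Gaussian integration by parts, $\mathbb E_i[\ell_i/Y]$ equals the mean of this divergence. Since $Y_i$ does not depend on $z_i$, rearranging gives

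$$
\mathbb E_i\frac{\ell_i}Y\le\frac{\gamma_i}{\gamma_i+\varepsilon/Y_i}\,\mathbb E_i\frac1Y
\le\mathbb E_i\Big[\frac1Y\cdot\frac{\gamma_i}{\gamma_i+\varepsilon/(Y+1)}\Big].
$$

Summing over $i$,

$$
\mathbb E\,\frac{n-Y}{Y}\le\mathbb E\,\frac{f(\varepsilon/(Y+1))}{Y}.
$$

The function $y\mapsto f(\varepsilon/y)$ is concave. At $y=L$ it has value $n-\frac12$ and slope $v/L$. Bounding it by this tangent gives

$$
\left\{\tfrac12+v(1-1/L)\right\}\mathbb E[1/Y]\le1+v/L,
$$

which is the first claim. For the second, use $1/\operatorname{tr}W^{-1}\le\varepsilon/Y$. ∎

**Lemma B.4.** *Let $a_n$ be the distance from $\theta_n$ to the span of $\theta_1,\dots,\theta_{n-1}$.*

*(a) The ratio $a_n^2/(nt_n)$ and its reciprocal are bounded in probability, uniformly over $d$, $\Sigma$ and $n\le\operatorname{rank}\Sigma$.*

*(b) If $v\to\infty$ and $L=\sqrt v$, then $a_n^2/(nt_n)\to1$ and $L/Y\to1$ in probability.*

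*Proof.* Restricting to the range of $\Sigma$, assume $\Sigma\succ0$. Put $n^*=d-n+1$, and let $H_j$ be the span of $\Sigma^{-1/2}\theta_1,\dots,\Sigma^{-1/2}\theta_j$. Writing $a_n^2$ as a ratio of Gram determinants gives

$$
\frac{a_n^2}{nt_n}=\frac{\chi^2_{n^*}}{n^*}\,\zeta,\qquad 
\zeta=\frac{n^*}{nt_n}\cdot\frac{\det(\Sigma|_{H_n})}{\det(\Sigma|_{H_{n-1}})}.
$$

Consider the dual problem $(\Sigma^{-1},n^*)$. Its ridge level is $1/t_n$, because $d-f(t_n)=n^*-\frac12$, and it has the same value of $v$. Jacobi's identity states that $\det(\Sigma|_H)=\det\Sigma\cdot\det(\Sigma^{-1}|_{H^\perp})$. The pair $H_n^\perp\subset H_{n-1}^\perp$ is a uniform flag of dimensions $n^*-1$ and $n^*$. Therefore **$1/\zeta$ has the law of $\zeta$ in the dual problem**, and it suffices to prove upper bounds.

Since $a_n^{-2}=(W^{-1})_{nn}\ge A_{nn}$,

$$
\frac{a_n^2}{nt_n}\le\frac LY\,\Xi,\qquad \Xi=\frac{\operatorname{tr}A}{nA_{nn}}.
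$$

By rotation invariance, $\Xi$ has the law of $(\|z\|^2/n)\cdot\operatorname{tr}A/(z^\top Az)$, with $z$ an independent standard Gaussian vector. By (A1), both $\Xi$ and $n^*/\chi_{n^*}^2$ are uniformly bounded in probability. Lemma B.3 with $L=2$ then bounds $\zeta$, and duality bounds $1/\zeta$. This proves (a).

For (b), note that $v\le\min(n,n^*)$, so both normalized chi-square variables tend to one. Lemma B.3 gives $\mathbb E[L/Y]\le1+o(1)$, and so $Y\to\infty$ in probability. Given $A$, the ratio $z^\top Az/\operatorname{tr}A$ has mean one and variance at most $2/Y$. Hence $\Xi\to1$, and $\zeta\le(1+o_p(1))L/Y$.

By Fatou's lemma, any subsequential limit $\zeta_\infty$ satisfies $\mathbb E\zeta_\infty\le1$. By duality, $\mathbb E\zeta_\infty^{-1}\le1$. Since $y+1/y>2$ for positive $y\ne1$, it follows that $\zeta\to1$. Finally, $L/Y\ge1-o_p(1)$ and $\mathbb E[L/Y]\le1+o(1)$ force $L/Y\to1$. ∎

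### B.4 An Undetectable Eigenvalue

**Lemma B.5.** *Suppose $d>m$, $\operatorname{rank}\Sigma\ge m$ and $0<\eta\le\frac14$. Put $B=\sum_{i\le m}\gamma_i^{-1}$, and obtain $\Sigma'$ by replacing $\gamma_{m+1}$ with $\max(\gamma_{m+1},\eta/B)$. Then the laws of the Gram matrix of $m$ observations under $\Sigma$ and $\Sigma'$ are within total variation distance $4\sqrt\eta$. Moreover, $t'_{m+1}\ge e^{-4}\eta\,t'_m$.*

*Proof.* The ordering of the eigenvalues is preserved, since $1/B\le\gamma_m$. The eigenvalues beyond $m+1$ add the same independent summand to both Gram matrices. It therefore suffices to show that $\Gamma_\tau=\operatorname{diag}(\gamma_1,\dots,\gamma_m,\tau)$ and $\Gamma_0$ give laws within distance $2\sqrt\eta$ whenever $\tau\le\eta/B$.

By the polar decomposition of an $(m+1)\times m$ standard Gaussian matrix, the Gram matrix is $T(Q^\top\Gamma_\tau Q)T$. Here $Q$ is a uniform frame, and $T$ is independent of $Q$ with a law free of $\tau$. The law of $Q^\top\Gamma_\tau Q$ is invariant under conjugation, so it is enough to compare characteristic polynomials.

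The normal to $\operatorname{col}(Q)$ is uniform. With independent $\chi_1^2$ variables $y_0,\dots,y_m$, the characteristic polynomial is therefore the monic multiple of

$$
\prod_{i\le m}(z-\gamma_i)\cdot\Big\{y_0+\sum_{i=1}^my_i\frac{z-\tau}{z-\gamma_i}\Big\}.
$$

Now

$$
\frac{z-\tau}{z-\gamma_i}=\frac\tau{\gamma_i}+\Big(1-\frac\tau{\gamma_i}\Big)\frac z{z-\gamma_i}.
$$

So the polynomial for $(\tau,y)$ equals the polynomial for $(0,y')$, where

$$
y_0'=y_0+\tau\sum_{i=1}^m\frac{y_i}{\gamma_i},\qquad y_i'=\Big(1-\frac\tau{\gamma_i}\Big)y_i\quad(1\le i\le m).
$$

The $\chi_1^2$ density decreases, so a shift by $b\ge0$ changes its law by $\mathbb P(\chi^2_1\le b)\le\sqrt b$ in total variation. The shift of $y_0$ thus costs at most $\sqrt{\tau B}$ on average. Comparing normal densities shows that scaling $\chi_1^2$ by $1-b$ costs at most $1-\sqrt{1-b}\le b$. The total is at most $\sqrt{\tau B}+\tau B\le2\sqrt\eta$.

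For the second claim, let $f$ and $v$ refer to $\Sigma'$. On $[t'_{m+1},t'_m]$ we have $|f-m|\le\frac12$ and $\int v\,d\log t=1$. The part where $v\ge\frac14$ has logarithmic length at most 4.

Where $v<\frac14$, the number of eigenvalues at least $t$ differs from $f(t)$ by at most $2v<\frac12$. That number must be $m$, and so

$$
1>4v(t)\ge tB+\frac{\gamma'_{m+1}}t\ge tB+\frac{\eta}{tB}.
$$

Hence $\eta<tB<1$, and this part has logarithmic length at most $\log(1/\eta)$. Adding the two lengths proves the claim. ∎

### B.5 Projections of a Set of Positive Gaussian Measure

**Lemma B.6.** *There is a universal $c>0$ such that, if a Borel set $C$ has $N(0,\Sigma)$-measure at least $p$, then for every $k\le\operatorname{rank}\Sigma$,*

$$
\operatorname{rad}_k(C)^k\ge c^kp^3\prod_{j\le k}r_j .
$$

*Proof.* Work in the eigenbasis of $\Sigma$. We first form $k$ disjoint groups of coordinates whose total variances satisfy $T_i\ge\max(\gamma_i,t_k)/4$.

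Let $l=\#\{i\le k:\gamma_i>t_k\}$, and take the first $l$ coordinates as singletons. If $l<k$, the remaining variances are at most $t_k$ and sum to at least $(k-l-\frac12)t_k$. Go through them in decreasing order, closing a group once its sum reaches $t_k/4$. Each group has sum at most $t_k$, and less than $t_k/4$ is left over. This produces at least $k-l$ groups.

Let $x\sim N(0,\Sigma)$. Represent its $i$-th block as $y_i\cos\psi_i+y_i'\sin\psi_i$, where $y_i,y_i'$ are independent copies of the block and the $\psi_i$ are independent uniform angles. Condition on all $y_i,y_i'$, and project $x$ onto the orthonormal directions $y_i/\|y_i\|$. The resulting coordinates are independent arcsine variables with amplitudes at least $\|y_i\|$.

The arcsine density with amplitude $a$ has $L^{3/2}$ norm $Ka^{-1/3}$, with $K$ universal. Hölder's inequality and (A1) give

$$
p\le K^k\big\{\omega_k\operatorname{rad}_k(C)^k\big\}^{1/3}\prod_{i\le k}\mathbb E\|y_i\|^{-1/3}
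\le K^k\big\{\omega_k\operatorname{rad}_k(C)^k\big\}^{1/3}\prod_{i\le k}T_i^{-1/6}.
$$

Thus $\operatorname{rad}_k(C)^k\ge c^kp^3\prod_{i\le k}(kT_i)^{1/2}$, and Lemma B.2(c) completes the proof. ∎
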